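# Global Convergence of the Exact Gauss-Newton Method for Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gauss-Newton method for recovering a positive semi-definite $n\times n$ matrix of rank $r$ through a symmetric factorization with $d\ge r$ columns. When $d>r$, the Jacobian loses rank at every solution. Existing analyses therefore regularize the least-squares subproblem, approximate it, or start near the solution. We prove that the exact, unregularized method converges from a random start. With Gaussian measurements and a step size of order $1/\log n$, it reaches relative error $\varepsilon$ in $O(\log n\cdot\log(d\log n/\varepsilon))$ iterations. It needs $n\cdot\mathrm{poly}(d,\log n,\log(1/\varepsilon))$ measurements, all reused at every iteration. Neither bound depends on the condition number or on eigenvalue gaps. Near the solution, unit steps converge linearly and the linearized estimates converge superlinearly. The proof rests on an exact recursion for a compressed resolvent of the target matrix, which controls all saddle points at once.

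## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semi-definite, with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ and condition number $\kappa=\sigma_1/\sigma_r$. We observe $b=\mathcal A(M)$, where $b_i=\langle A_i,M\rangle$ for $i=1,\dots,m$, and solve

$$\min_{U\in\mathbb R^{n\times d}}\ \tfrac12\|\mathcal A(UU^\top)-b\|_2^2 .\tag{1}$$

The rank is rarely known, so one takes $d\ge r$. This creates two difficulties. A random start may pass near many saddle points, and for $d>r$ the matrix $U^\top U$ becomes singular as the error tends to zero.

**(a) Gradient and preconditioned methods.** Gradient descent solves (1) from a small random start, in time polynomial in $\kappa$ [11], and overparameterization can make its final convergence sublinear [12]. ScaledGD [7] removes $\kappa$ from the local rate when $d=r$. For $d>r$, PrecGD [8] and ScaledGD($\lambda$) [9] add $\lambda I$ to the preconditioner. The global guarantee of [9] requires $\lambda$ to be tuned to $\sigma_r$, a very small initialization, and $nr^2\mathrm{poly}(\kappa)$ measurements. Its authors describe the removal of $\kappa$ from the sample size as an open problem.

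**(b) Gauss-Newton methods.** Liu, Wen and Zhang [2] studied Gauss-Newton for a fully observed $M$ and proved convergence to stationary points. For matrix sensing, the guarantees known to us are local [3–6]. Jia, Feng, Meng and Sun [1] single out global convergence of Gauss-Newton as unresolved. Because the subproblem degenerates when $d>r$, they replace it by an alternating approximation, AGN. They find that AGN is not a reliable descent method for (1), and they turn to an asymmetric factorization. This leaves a basic question:

*Does the Gauss-Newton method itself solve (1) from a random start, with no regularization of its subproblem?*

Table 1: Guarantees for problem (1) with $d>r$. Constants and success probabilities are suppressed.

| Algorithm | init. | uses $\lambda I$ | measurements | iterations |
|---|---|---|---|---|
| GD [11] | small random | no | $nr^2\mathrm{poly}(\kappa)$ | $\kappa^8+\kappa^6\log(\kappa n/\varepsilon)$ |
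| PrecGD [8] | spectral | yes | $n\,\mathrm{poly}(d,\kappa)$ | $\log(1/\varepsilon)$ |
| ScaledGD($\lambda$) [9] | small random | yes | $nr^2\mathrm{poly}(\kappa)$ | $\log\kappa\log(\kappa n)+\log(1/\varepsilon)$ |
| Gauss-Newton (Theorem 2) | random | no | $n\,\mathrm{poly}(d,\log(n/\varepsilon))$ | $\log n\log(d\log n/\varepsilon)$ |
| with final unit steps (Theorem 3) | random | no | $n\,\mathrm{poly}(d,\log(n\kappa))$ | $\log n\log(\kappa d\log n)+\log(1/\varepsilon)$ |

**Our contributions.** We answer the question affirmatively for Gaussian measurements.

1. We find an exact identity for the Gauss-Newton step. On the population risk it gives a global linear rate for every spectrum and every $d\ge r$ (Theorem 1).
2. We prove global linear convergence from finitely many measurements, with no resampling, added noise or line search (Theorem 2). The algorithm needs no information about $M$ other than $d\ge r$. To our knowledge this is the first global guarantee for exact Gauss-Newton in matrix sensing, even for $d=r$.
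3. We show that the global phase ends in a region where unit steps converge, despite the degenerate Jacobian (Theorem 3).

Section 2 reviews related work and Section 3 describes the method. Section 4 treats the population risk. Section 5 states the main results and outlines the argument. Complete proofs are in the appendix.

## 2 Related work

### 2.1 Preconditioning under overparameterization

The experiments in [8] show ScaledGD blowing up when $d>r$, which motivates the term $\lambda I$. It is observed in [1] that the resulting methods are of Levenberg–Marquardt type. Alternating updates avoid this term for asymmetric factorizations [1, 13]. The theory in [13] is local. The global rate stated in [1] contains a constant whose dependence on $n$ is not quantified, and we use no result from that paper. Sample sizes linear in the rank are known under spectral initialization [10, 17].

### 2.2 Gauss-Newton and Riemannian methods

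Least squares over a tangent space has an error that is quadratic in the subspace error. This fact underlies the local results [3–6], and we use it too. Luo and Zhang [5] allow an overestimated rank, with a truncation after each step and a good initial point. As the step size tends to zero, our population iteration becomes the Riemannian gradient flow on matrices of fixed rank. Hou, Li and Zhang [14] study Riemannian gradient descent on this manifold from random starts.

### 2.3 Proof techniques

Bounding eigenvalues through the inertia of a compressed resolvent is classical, as in Lehmann's bounds [18]. We have not seen the recursion of Lemma 2 before. Auxiliary sequences that omit part of the data were used for random initialization in [15, 16], and were combined with a net in [17]. Lemma 3 adapts these ideas, with a net over whole low-dimensional trajectories.

## 3 The exact Gauss-Newton method

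### 3.1 The iteration

Write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\lambda_k$ for the $k$-th largest eigenvalue. For $U$ of full column rank, let $P$ project onto its range and put $P^\perp=I-P$. The tangent space is $\mathcal T=\{U\Delta^\top+\Delta U^\top\}$, with orthogonal projector $\mathcal P_{\mathcal T}Y=Y-P^\perp YP^\perp$ on symmetric matrices.

A Gauss-Newton direction minimizes $\|\mathcal A(UU^\top+U\Delta^\top+\Delta U^\top)-b\|$. It is determined only up to an infinitesimal rotation of $U$. Following [2], we take the minimizer with the smallest $\|\Delta U^\top\|_F$:

$$
\begin{aligned}
Z_t&=\arg\min_{Z\in\mathcal T_t}\|\mathcal A(Z)-b\|,\\
\Delta_t&=(I-\tfrac12P_t)(Z_t-U_tU_t^\top)U_t(U_t^\top U_t)^{-1},\qquad U_{t+1}=U_t+\eta\Delta_t .
\end{aligned}\tag{2}
$$

Indeed $U_t\Delta_t^\top+\Delta_tU_t^\top=Z_t-U_tU_t^\top$. We call $Z_t$ the linearized estimate.

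Put $\mathcal G=\mathcal A^*\mathcal A-\mathrm{Id}$. We use the restricted isometry property (RIP) in the form

$$|\langle\mathcal GY,Y'\rangle|\le\delta\|Y\|_F\|Y'\|_F\quad\text{for symmetric }Y,Y'\text{ of rank at most }6d.\tag{3}$$

### 3.2 Rescaling

Fix an initial scale $\alpha>0$ and a step size $\eta\in(0,1]$. Define

$$q=(1-\eta/2)^2,\quad h=\frac{\eta}{1-\eta/2},\quad s_t=\alpha^2q^t,\quad V_t=\frac{U_t}{\sqrt{s_t}},\quad M_t=\frac M{s_t},$$

$$B=(V^\top V)^{-1},\qquad\Theta=BV^\top M_tVB,\qquad\Phi=P^\perp M_tP^\perp,\qquad W=Z/s_t-M_t+\Phi .$$

We omit the index $t$ when it is clear. The matrix $\Phi$ is the part of the target outside the tangent space, and $W\in\mathcal T$ is the sampling error.

**Lemma 1.** *If (3) holds with $\delta\le1/3$ and $V_t$ has full column rank, then*

$$V_{t+1}=V(I-\tfrac h2\Theta)+hM_tVB+G,\qquad G=h(I-\tfrac12P)WVB,\tag{4}$$

$$V_{t+1}V_{t+1}^\top\succeq VV^\top+h(M_t-\Phi+W),\tag{5}$$

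$$\|W\|_F\le\tfrac32\delta\|\Phi\|_F,\qquad\sigma_{\min}(V_{t+1})^2\ge\sigma_{\min}(V)^2-h\|W\|.\tag{6}$$

### 3.3 Comparison with regularized and approximate steps

By (6), as long as $\Phi$ stays moderate, $\sigma_{\min}(U_t)^2$ cannot fall much below $s_t$. The remains of the initialization thus keep the subproblem well posed, which is the purpose of $\lambda I$ in [8, 9].

It matters here that the subproblem is solved exactly. Its sampling error is driven by $P^\perp MP^\perp$. In ScaledGD and symmetric AGN it is driven by the whole residual $UU^\top-M$, which is only first order in the subspace error and can be much larger.

## 4 Saddle point analysis on the population risk

In this section $\mathcal A^*\mathcal A=\mathrm{Id}$, so $W=G=0$. A saddle point omits some eigenvectors of $M$, so that $P^\perp MP^\perp\ne0$. To show that no eigenvalue above a level $z$ is omitted, we follow a single $d\times d$ matrix.

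**Lemma 2 (Resolvent recursion).** *Let $z>0$ not be an eigenvalue of $M$, and let $k\ge1$ eigenvalues exceed $z$. Put $J=z(M-zI)^{-1}$ and $H=V^\top JV$. Let $x=hz/s_t$, and let $V^\circ=V_{t+1}-G$ be the noiseless part of (4).*

*(i) With $\Xi=I-\frac h2\Theta+xB$,*

$$V^{\circ\top}JV^\circ=\Xi H\Xi+2xI+x^2B.\tag{7}$$

*(ii) Suppose $h\Theta\prec2I$, $x\le1$ and $B\preceq(1+\beta)I$ with $\beta\in[0,1]$. If $\lambda_k(H)\ge-1+\mu$ with $\mu\in[0,1]$, then $\lambda_k(V^{\circ\top}JV^\circ)\ge-1+(1+x)\mu-5\beta$.*

*(iii) If $\lambda_k(H)\ge0$, then $\|P^\perp MP^\perp\|\le z$.*

All interaction between the eigenvectors is confined to the congruence by $\Xi$. The margin $\mu$ therefore grows at a rate that depends on $z$ and not on the spectrum.

**Theorem 1.** *Let $\mathcal A^*\mathcal A=\mathrm{Id}$, let $\alpha^2\ge\sigma_1$, and let $V_0$ have orthonormal columns. Let $\mu_0>0$ be the minimum of $\|V_0^\top u\|^2$ over unit vectors $u$ in the range of $M$. Put $w_0=2+2\log(1/\mu_0)$. If $\eta\le1/(4w_0)$, then*

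$$\|Z_t-M\|=\|P_t^\perp MP_t^\perp\|\le w_0\,\alpha^2(1-\eta/2)^{2t}\qquad\text{for all }t\ge0 .$$

For a uniformly random $V_0$ we have $w_0=O(\log n)$ with high probability. However many saddle points the iteration passes, their total cost is this one prefactor.

## 5 Global convergence analysis

### 5.1 Assumptions and main results

**Assumption 1.** The $A_i$ are independent. Each is the symmetric part of a matrix with independent $N(0,1/m)$ entries.

**Assumption 2.** $U_0=\alpha V_0$ with $\alpha^2=2\|b\|$. The matrix $V_0$ has independent $N(0,1/n)$ entries and is independent of $\mathcal A$.

**Theorem 2 (Global convergence).** *There are absolute constants $c,C>0$ with the following property. Let $M\succeq0$ have rank $r$, where $1\le r\le d$ and $n\ge2$. Let $0<\eta\le c/\log n$, let $T\ge1/\eta$ be an integer, and let $p\in(0,1)$. Suppose that*

$$Q:=dT/p\le n^c,\qquad m\ge nQ^C .$$

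*Under Assumptions 1 and 2, with probability at least $1-p$, the iterates (2) satisfy, for all $t\le T$,*

$$\sigma_{\min}(U_t)^2\ge s_t/2,\qquad\|U_tU_t^\top-M\|_F\le C\,d\log n\;e^{-3\eta t/4}\,\|M\|_F .$$

With $\eta=c/\log n$, relative error $\varepsilon$ takes $T=O(\log n\cdot\log(d\log n/\varepsilon))$ iterations. The theorem makes no assumption on the sizes or the spacing of the eigenvalues.

**Theorem 3 (Unit steps).** *Let (3) hold with $\delta\le1/3$. Suppose an iterate $U_{t_0}$ has full column rank and*

$$\|U_{t_0}U_{t_0}^\top-M\|_F\le\min\{10^{-4}\sigma_r,\ 10^{-2}\sqrt{\sigma_r}\,\sigma_{\min}(U_{t_0})\}.\tag{8}$$

*If (2) is continued with $\eta=1$, then for all $i\ge0$,*

$$\|U_{t_0+i}U_{t_0+i}^\top-M\|_F\le3^{-i}\sigma_r,\qquad\|Z_{t_0+i}-M\|_F\le3^{-i(i-1)}\sigma_r .$$

*On the event of Theorem 2, these hypotheses hold whenever $C\eta^{-1}\log(\kappa d\log n)\le t_0\le T$.*

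### 5.2 Proof sketch

The sampling error is much larger than the initial margin $\mu_0\approx1/n$, so Theorem 1 cannot simply be perturbed. We apply Lemma 2 to an eigenvector only after it has become visible, and give a separate argument while it is hidden.

By rotation invariance, take $M=\mathrm{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$. Let $K$ consist of the first $r$ rows $k_1,\dots,k_r$ of $V$, and let $N$ consist of the remaining rows. Split $G$ into $G_K$ and $G_N$ in the same way. Put $y_j(t)=\sigma_j/s_t$ and $\Lambda=\mathrm{diag}(y_j)$. Let $\theta$ be a small absolute constant, and set

$$\tau=Q^{-3},\qquad\nu=Q^{-20},\qquad\delta=Q^{-30},$$

$$g(y)=n^{-1/2}\prod_{i\ge1}(1+hq^iy),\qquad\gamma_j(t)=g(y_j(t)).$$

The number $\gamma_j$ is the size predicted for $k_j$ by the linearized dynamics. Define $w$ by $g(w)=\tau$; we will see that $w\asymp\log n$. Call $j$ *hidden* if $y_j<w$, and *young* if $y_j\le100w$. Let $D_t=\mathrm{diag}(\min\{\gamma_j(t),\tau\})$, and let $\Pi_t$ consist of the columns of $I_r$ with young indices.

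We prove five statements by induction on $t\le T$.

- **(I1)** $\|N\|^2\le1+\nu$ and $\sigma_{\min}(V)^2\ge1-\nu$.
- **(I2)** $\|k_j\|\le2Q\gamma_j$ for every hidden $j$.
- **(I3)** $\|\Theta\|\le2w$ and $\|(M_t-wI)_+^{1/2}P^\perp\|^2\le5\theta w$, where $(\cdot)_+$ is the positive part.
- **(I4)** $\|\Phi\|\le(1+\theta)w$.
- **(I5)** $KR_t=I_r$, $\|R_tD_t\|\le9Q$ and $\|R_tD_t\Pi_t\|\le4Q$. Here $R_0=K_0^\dagger$, and $R_{t+1}$ is constructed from $R_t$ in the proof of Lemma 6.

The following lemmas hold on an event of probability at least $1-p$, defined in Appendix A.1. Lemmas 3–6 assume (I1)–(I5) at all times up to some $t<T$.

**Lemma 3 (Relative noise).** *If $j$ is hidden at time $t$, then row $j$ of $G_t$ has norm at most $C\delta Q^2\gamma_j(t)$.*

**Lemma 4 (No collapse).** *(I1), (I2) and (I3) hold at time $t+1$.*

**Lemma 5 (Capture).** *(I4) holds at time $t+1$.*

**Lemma 6 (Independence of the rows).** *(I5) holds at time $t+1$.*

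**Lemma 7 (Error bound).** *If (I1)–(I5) hold up to time $T$, then $\|V_tV_t^\top-M_t\|_*\le Cdw\,e^{\eta t/4}$ for all $t\le T$.*

Lemma 6 is what removes the need for eigenvalue gaps. Rows being captured disturb the hidden rows, and these disturbances could compound along the spectrum. However, the rows being captured all have $y_j\approx w$. Their effect is therefore close to a right multiplication of $K$, which preserves linear independence.

## 6 Conclusion

Exact Gauss-Newton converges globally on the overparameterized symmetric problem. Neither a Levenberg–Marquardt term nor an asymmetric factorization is needed, and the condition number enters neither the iteration count nor the sample size of Theorem 2.

**Limitations.** The exponent in the sample size is large and has not been optimized. The sample size depends on $d$, whereas that of [9] depends only on $r$ and $\kappa$. Lemma 3 uses Gaussian measurements, so we do not obtain a global theorem under RIP alone. We do not prove that unit steps converge from a random start, and choosing the switching time requires an upper bound on $\kappa$. Each iteration solves a least-squares problem, although by (3) it is well conditioned on $\mathcal T$.

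## A Appendix

### A.1 Preliminaries

**Constants.** In the proofs of Lemmas 3–7, $C$ denotes absolute constants independent of $\theta$ and $c$. We first choose $\theta\le1/10$ small and then choose $c$ small. Since $(\log n)/c\le Q\le n^c$, we may treat $n$, $T$ and $Q$ as larger than any fixed constant. We assume $m\ge nQ^{64}$.

**The growth profile.** We have $0.9\le h\sum_{i\ge1}q^i\le1$. Hence the derivative of $\log g$ lies in $[\frac12,1]$ on $[0,\log n]$. It follows that

$$\tfrac14\log n\le w\le\log n,\qquad Q^{-1}\le hw\le2c,\qquad\sqrt r\,w\le Q .$$

Also $\gamma_j(t+1)=(1+hy_j(t))\gamma_j(t)$. If $q^i\ge\frac12$, then $g(q^iw)\le\tau(1+hw/2)^{-i}$. Otherwise $g(q^iw)\le\tau e^{-w/4}\le\tau/T$. Thus

$$\sum_{i=1}^Tg(q^iw)\le\frac{3\tau}{hw}.\tag{9}$$

**Auxiliary sequences.** For $j\le r$, let $\mathcal S_j=\{e_jv^\top+ve_j^\top:v\perp e_j\}$. An *input* is a sequence of $r\times d$ and $d\times d$ matrices $(\bar K_u,\bar\Theta_u)_{u<T}$ with entries in $n^{-2}\mathbb Z\cap[-4e^T,4e^T]$, in which row $j$ of every $\bar K_u$ is zero. There are at most $e^{8Q^2}$ inputs.

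Given an input, set $\bar N_0=N_0$. At time $u$, stack $\bar K_u$ and $\bar N_u$ to form $\bar V$. Define $\bar P$, $\bar B$, $\bar{\mathcal T}$ and $\bar\Phi=\bar P^\perp M_u\bar P^\perp$ accordingly. Let $\bar W$ be the least-norm minimizer of $\|\mathcal A(W-\bar\Phi)\|$ over $\bar{\mathcal T}\cap\mathcal S_j^\perp$, and put

$$\bar G=h(I-\tfrac12\bar P)\bar W\bar V\bar B,\qquad\bar N_{u+1}=\bar N_u(I-\tfrac h2\bar\Theta_u)+\bar G_N,\qquad\zeta_u=\mathcal P_{\bar{\mathcal T}\cap\mathcal S_j}\mathcal A^*\mathcal A(\bar\Phi-\bar W).$$

If $\bar V$ is rank deficient, set $\bar W$, $\bar G$ and $\zeta_u$ to zero.

Since $\bar Pe_j=0$, the space $\bar{\mathcal T}$ is the direct sum of $\bar{\mathcal T}\cap\mathcal S_j^\perp$ and the $d$-dimensional space $\bar{\mathcal T}\cap\mathcal S_j$. For the same reason $\bar\Phi\in\mathcal S_j^\perp$, and row $j$ of $\bar G$ vanishes.

The matrix $M$ also lies in $\mathcal S_j^\perp$. So $\alpha$ and all barred quantities are determined by $V_0$ and the projections of the $A_i$ onto $\mathcal S_j^\perp$. Conditionally on these, $\zeta_u$ is a centered isotropic Gaussian in $d$ dimensions, with variance $\|\mathcal A(\bar\Phi-\bar W)\|^2/m$ in each coordinate.

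**The good event.** We work on the intersection of the following events.

1. Inequality (3) holds. This fails with probability at most $2e^{-n}$, because $m\ge Cnd\delta^{-2}\log(1/\delta)$ [19].
2. $\|V_0^\top V_0-I\|\le n^{-1/4}$. By the standard singular value bounds for Gaussian matrices, this fails with probability at most $2e^{-\sqrt n/100}$.
3. $\|K_0\|_F\le Q/\sqrt n$ and $\sigma_{\min}(K_0)\ge1/(Q\sqrt n)$. The first fails with probability at most $rd/Q^2$, by Markov's inequality. For the second, an $r\times r$ standard Gaussian matrix has a singular value below $x$ with probability at most $2.35\sqrt r\,x$ [20].
4. For every $j$, every input and every $u<T$,
$$\|\zeta_u\|_F\le6Q\,m^{-1/2}\|\mathcal A(\bar\Phi-\bar W)\|.\tag{10}$$
By Gaussian concentration, this fails with probability at most $rTe^{8Q^2-12Q^2}$.

These probabilities sum to at most $p$.

**Base case.** We have $\sigma_1\le\alpha^2\le3\|M\|_F$. Hence $y_j(0)\le1$ and $n^{-1/2}\le\gamma_j(0)\le e\,n^{-1/2}$. Statements (I1)–(I5) follow at $t=0$.

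**Consequences of the induction hypotheses.** Let $\Omega=I_r-KBK^\top$, the upper left block of $P^\perp$. Let $K_{\rm hid}$ consist of the hidden rows of $K$. By (I1)–(I4) and (6),

$$
\begin{gathered}
\|B\|,\|VB\|\le2,\qquad\|\Lambda^{1/2}KB\|^2,\ \|\Lambda^{1/2}\Omega\|^2\le2w,\\
\|W\|_F,\|G\|_F\le3\delta Q,\qquad\|K_{\rm hid}\|\le2Q^{-3/2},\qquad0\preceq h\Theta\preceq I .
\end{gathered}\tag{11}
$$

By (4), $\|k_j\|$ increases by at most $2hy_j+3\delta Q$ in one step. Summing gives

$$\|k_j(t)\|\le2+2y_j(t)\quad\text{for all }j.\tag{12}$$

### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

Equation (2) gives $V_{t+1}=V+h\Gamma$ with $\Gamma=(I-\frac12P)(Z/s_t)VB$. Since $\Phi V=0$ and $PM_tVB=V\Theta$, this is (4). Since $V\Gamma^\top+\Gamma V^\top=Z/s_t$, dropping $h^2\Gamma\Gamma^\top$ gives (5). Restricting (5) to the range of $V$ gives the bound on $\sigma_{\min}$. The normal equation for $Z$ reads

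$$W=\mathcal P_{\mathcal T}\mathcal G(\Phi-W).\tag{13}$$

So $\|W\|_F\le\delta(\|\Phi\|_F+\|W\|_F)$. ∎

#### A.2.2 Proof of Lemma 2

(i) Put $z'=z/s_t$. Then $V^\circ=V\Xi+h(M_t-z'I)VB$ and $J(M_t-z'I)=z'I$. Hence

$$V^{\circ\top}JV^\circ=\Xi H\Xi+2x\Xi+xh(\Theta-z'B).$$

The multiples of $\Theta$ in the last two terms cancel, which leaves (7).

(ii) We have $0\prec\Xi\preceq I+xB$, so $\Xi^2\preceq\|\Xi\|\,\Xi\preceq(1+x)(I+xB)+3\beta I$. Let $\mathcal L$ be a $k$-dimensional subspace on which $H\succeq-(1-\mu)I$. On $\Xi^{-1}\mathcal L$, the quadratic form (7) is at least $a(B)-3\beta I$, where

$$a(v)=-(1-\mu)(1+x)(1+xv)+2x+x^2v .$$

This affine function has slope at least $-2$. Its values $a(0)=-1+\mu(1+x)+x$ and $a(1)=-1+\mu(1+x)^2$ are both at least $-1+(1+x)\mu$. The spectrum of $B$ lies in $[0,1+\beta]$, so (ii) follows.

(iii) Suppose $V^\top v=0$ and $v^\top(M-zI)v>0$. Then $u=J^{-1}v$ satisfies $u^\top Ju>0$ and $u^\top JV=0$. By hypothesis, $J$ is nonnegative on a $k$-dimensional subspace of the range of $V$. Adjoining $u$ gives such a subspace of dimension $k+1$. This is impossible, because $J$ has $n-k$ negative eigenvalues. ∎

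#### A.2.3 Proof of Lemma 3

Put $\gamma=\gamma_j(t)\in[n^{-1/2},\tau]$. For $u\le t$, round $K_u$ and $\Theta_u$ toward zero to the grid, and set row $j$ of $\bar K_u$ to zero. Extend by zeros for $u>t$. By (12), this is a valid input.

We show by induction on $u\le t$ that $\|N_u-\bar N_u\|\le\gamma$. Suppose this holds up to time $u$. Then (I2) gives $\|V-\bar V\|\le3Q\gamma$, so $\sigma_{\min}(\bar V)\ge\frac12$. Standard perturbation bounds for the pseudoinverse give

$$\|P-\bar P\|+\|VB-\bar V\bar B\|\le CQ\gamma .$$

Write $M_u^{1/2}=VX+P^\perp M_u^{1/2}$, where $\|X\|^2=\|\Theta\|\le2w$. Then

$$\bar P^\perp M_u^{1/2}-P^\perp M_u^{1/2}=\bar P^\perp(V-\bar V)X+(P-\bar P)P^\perp M_u^{1/2},$$

which has norm at most $CQ\gamma\sqrt w$. Consequently $\|\Phi-\bar\Phi\|_F\le CQ^2\gamma$ and $\|\bar\Phi\|_F\le CQ$. As in Lemma 1, $\|\bar W\|_F\le C\delta Q$.

The normal equation for $\bar W$ is $\bar W=\mathcal P_{\bar{\mathcal T}}\mathcal G(\bar\Phi-\bar W)-\zeta_u$. Subtracting it from (13) gives

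$$W-\bar W=\mathcal P_{\mathcal T}\mathcal G\big(\Phi-\bar\Phi-W+\bar W\big)+(\mathcal P_{\mathcal T}-\mathcal P_{\bar{\mathcal T}})\mathcal G(\bar\Phi-\bar W)+\zeta_u .$$

The operator $\mathcal P_{\mathcal T}-\mathcal P_{\bar{\mathcal T}}$ has norm at most $2\|P-\bar P\|$, and its values have rank at most $4d$. Also $m^{-1/2}\le\delta\gamma$. So (3) and (10) give $\|W-\bar W\|_F\le C\delta Q^2\gamma$, and hence

$$\|G_u-\bar G_u\|_F\le C\delta Q^2\gamma .\tag{14}$$

Now $N_{u+1}=N_u(I-\frac h2\Theta_u)+G_N$, and $I-\frac h2\Theta_u$ is a contraction. Thus $\|N-\bar N\|$ increases by at most $C\delta Q^2\gamma+1/n$ in each step, where $1/n$ covers the rounding of $\Theta$. The total over $T$ steps is below $\gamma$, which closes the induction. Row $j$ of $\bar G_t$ is zero, so (14) at $u=t$ proves the lemma. ∎

#### A.2.4 Proof of Lemma 4

In each step, $\|N\|$ increases and $\sigma_{\min}(V)^2$ decreases by at most $3\delta Q$. This proves (I1).

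Let $j$ be hidden at time $t+1$. Row $j$ of (4) is $k_j(I-\frac h2\Theta+hy_jB)$ plus row $j$ of $G$. By Lemma 3, for $u\le t$,

$$\frac{\|k_j(u+1)\|}{\gamma_j(u+1)}\le(1+2\nu)\frac{\|k_j(u)\|}{\gamma_j(u)}+C\delta Q^2 .$$

The initial ratio is at most $Q$, so (I2) follows.

For (I3), let $\ell=\lfloor\theta/\eta\rfloor$, so that $q^\ell\ge1-\theta$. If $t+1<\ell$, then $\|M_{t+1}\|\le2$ and (I3) is immediate. Otherwise we sum (5) over the last $\ell$ steps and use (I4). With $\beta=h\sum_{i=1}^\ell q^i\ge(1-\theta)h\ell\ge\theta/2$, this gives

$$V_{t+1}V_{t+1}^\top\succeq\beta M_{t+1}-h\ell(1+2\theta)wI\succeq\beta\big(M_{t+1}-(1+4\theta)wI\big).\tag{15}$$

From here on, all quantities refer to time $t+1$. Conjugating (15) by $VB$ gives $\Theta\preceq\beta^{-1}I+(1+4\theta)wB\preceq2wI$.

Next let $v$ be a unit vector with $V^\top v=0$. Let $v'$ retain only its coordinates $j\le r$ with $y_j\ge w$. Then

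$$\|V^\top v'\|^2=\|V^\top(v-v')\|^2\le\|N\|^2+\|K_{\rm hid}\|^2\le2 .$$

Testing (15) on $v'$ gives $\sum_j(y_j-w)_+v_j^2\le4/\theta+4\theta w\le5\theta w$. ∎

#### A.2.5 Proof of Lemma 5

Choose $z$ with $z/s_{t+1}\in[(1+\theta/2)w,(1+\theta)w]$ and $|\sigma_j-z|\ge z/Q^2$ for all $j$. This is possible because there are only $r$ eigenvalues to avoid. Define $k$, $J$ and $H_u=V_u^\top JV_u$ as in Lemma 2. If $k=0$, there is nothing to prove.

Let $\ell'=\lfloor\theta/(4\eta)\rfloor\ge1$ and $t_1=t+1-\ell'$. Since $y_1(t+1)>w$, we have $t_1\ge0$. Moreover $z_u:=z/s_u\in[w,2w]$ for $t_1\le u\le t+1$.

*The margin at time $t_1$.* Let $v\in\mathbb R^r$ be supported on the first $k$ coordinates, none of which is hidden. Put

$$\xi=(BK^\top+R_{t_1}\Omega)\Lambda^{1/2}v,\qquad\text{so that }K\xi=\Lambda^{1/2}v .$$

The vector $\Omega\Lambda^{1/2}v$ has norm at most $\sqrt{2w}\|v\|$. For hidden $j$, its coordinate $j$ equals $-k_jBK^\top\Lambda^{1/2}v$, which has size at most $2Q\gamma_j\sqrt{2w}\|v\|$. Hence $\|D^{-1}\Omega\Lambda^{1/2}v\|\le C\sqrt w\,Q^3\|v\|$, and (I5) gives $\|\xi\|\le Q^5\|v\|$. Therefore

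$$\xi^\top H_{t_1}\xi=\sum_{j\le k}\frac{z_{t_1}y_j}{y_j-z_{t_1}}v_j^2-\|N\xi\|^2\ge\|v\|^2-(1+\nu)\|\xi\|^2 .$$

The map $v\mapsto\xi$ is injective, so $\lambda_k(H_{t_1})\ge-1+Q^{-11}$.

*Growth of the margin.* For $t_1\le u\le t$, the choice of $z$ and (12) give $\|J\|\le Q^2$ and $\|JV\|\le CQ^3$. Since $JV^\circ=JV\Xi+xVB$, also $\|JV^\circ\|\le CQ^3$. By (11),

$$\|H_{u+1}-V^{\circ\top}JV^\circ\|\le\nu .$$

Apply Lemma 2(ii) with $\beta=2\nu$ and $x\ge hw\ge1/Q$. A margin $\mu\in[Q^{-11},1]$ at time $u$ gives a margin of at least $(1+hw)\mu-11\nu\ge(1+hw/2)\mu$ at time $u+1$. We cap the margin at $1$ after each step. Since

$$(1+hw/2)^{\ell'}\ge e^{\theta w/32}\ge n^{\theta/128}\ge Q^{11},$$

we obtain $\lambda_k(H_{t+1})\ge0$. Lemma 2(iii) gives (I4). ∎

#### A.2.6 Proof of Lemma 6

Unmarked quantities refer to time $t$, and the subscript $+$ refers to time $t+1$. The one exception is $\Pi=\Pi_{t+1}$, whose indices are young at all times up to $t+1$. Let $\Pi'$ hold the remaining columns of $I_r$, and put $\Sigma=\Pi^\top(I+h\Lambda)\Pi$.

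*Step 1: the update is almost a right multiplication.* By (4),

$$K_+=K+h(I-\tfrac12KBK^\top)\Lambda KB+G_K .\tag{16}$$

Since $\Omega KB=KBN^\top NB$, this can be written as

$$K_+=KS+\mathcal E+G_K,\qquad S=I+\tfrac h2\Theta+hwBN^\top NB,\qquad\mathcal E=h\Omega(\Lambda-wI)KB .\tag{17}$$

Here $I\preceq S\preceq(1+3hw)I$. We claim that

$$\|D^{-1}\mathcal E\|+\|D^{-1}\mathcal EK^\top\Pi\|\le C\sqrt\theta\,hw/\tau,\qquad\|(S-I)K^\top\Pi\|\le Chw,\qquad\|D^{-1}G_K\|\le\nu .\tag{18}$$

Let $Y$ be either $KB$ or $KBK^\top\Pi=(I-\Omega)\Pi$. By (11) and (I2), we have $\|Y\|\le2$ and $\|\Lambda^{1/2}Y\|\le C\sqrt w$, and each hidden row $j$ of $Y$ has norm at most $4Q\gamma_j$. Split $\Lambda-wI$ into its positive and negative parts. The negative part is supported on hidden indices, so (I3) gives

$$\|\Omega(\Lambda-wI)Y\|\le\sqrt{5\theta w}\cdot C\sqrt w+4wQ^{-3/2}\le C\sqrt\theta\,w .$$

A hidden row of this matrix equals $(y_j-w)e_j^\top Y-k_jBK^\top(\Lambda-wI)Y$, and has norm at most $CQ\gamma_jw$. These two bounds prove the first claim. The second follows from $\Theta K^\top\Pi=(BK^\top\Lambda^{1/2})(\Lambda^{1/2}KBK^\top\Pi)$ and $\|BK^\top\|\le2$. The third follows from Lemma 3 and (11).

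*Step 2: the Gram matrix.* By (I1), the matrix $Y_0=(1+\nu)I-N^\top N$ satisfies $0\preceq Y_0\preceq K^\top K+2\nu I$. So $Y_0^{1/2}=O_1K+\sqrt{2\nu}\,O_2$ for some matrices $O_1,O_2$ of norm at most $1$. With $L=Y_0^{1/2}O_1$, we obtain

$$V^\top V-I=(K^\top-L)K+\Upsilon,\qquad\|L\|\le2,\quad\|\Upsilon\|\le3\sqrt\nu .$$

*Step 3: young columns.* Put $Y_1=(V^\top V-I)R\Pi=(K^\top-L)\Pi+\Upsilon R\Pi$, so that $BR\Pi=R\Pi-BY_1$. Multiply (16) by $R\Pi$ and use (17) on the term containing $Y_1$. This gives

$$K_+R\Pi=\Pi\Sigma-KSX_0-\mathcal EY_1+G_KR\Pi,\qquad X_0=S^{-1}\big[\tfrac h2BK^\top\Lambda\Pi+(S-I)Y_1\big].$$

By (18), $X_0=X_1+\Upsilon_1R\Pi$, where $\|X_1\|\le Chw$ and $\Upsilon_1=(I-S^{-1})\Upsilon$. Adding $K_+X_0=KSX_0+(\mathcal E+G_K)X_0$ yields

$$K_+\big[(I+\Upsilon_1)R\Pi+X_1\big]=\Pi\Sigma+Y_2+G'R\Pi,\tag{19}$$

where

$$Y_2=(\mathcal E+G_K)X_1-\mathcal E(K^\top-L)\Pi,\qquad G'=\mathcal E(\Upsilon_1-\Upsilon)+G_K(I+\Upsilon_1).$$

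Since $D_+\succeq D$, (18) gives

$$\|D_+^{-1}Y_2\|\le C\sqrt\theta\,hw/\tau,\qquad\|D_+^{-1}G'\|\le Q^{-6}.\tag{20}$$

*Step 4: the other columns.* We have $K_+(B_+K_+^\top\Pi')=\Pi'-\Omega_+\Pi'$. By Lemmas 4 and 5, (11) is available at time $t+1$. The indices in $\Pi'$ have $y_j>100w$, so $\|\Omega_+\Pi'\|\le\sqrt2/10$. A hidden row $j$ of $\Omega_+\Pi'$ has norm at most $4Q\gamma_j(t+1)$. Hence $\tau\|D_+^{-1}\Omega_+\Pi'\|\le\frac14$.

*Step 5: the new right inverse.* Define $\tilde R$ by

$$\tilde R\Pi=\big[(I+\Upsilon_1)R\Pi+X_1\big]\Sigma^{-1},\qquad\tilde R\Pi'=B_+K_+^\top\Pi',$$

and write $K_+\tilde R=I+\mathcal J$. Note that $\Sigma^{-1}\Pi^\top D_+\Pi\preceq\Pi^\top D\Pi$. By (I5), (19), (20) and Step 4,

$$\|D_+^{-1}\mathcal JD_+\|\le C\sqrt\theta\,hw+4Q^{-5}+\tfrac14\le\tfrac12,\qquad\|\tilde RD_+\|\le4.5\,Q .$$

So $R_+=\tilde R(I+\mathcal J)^{-1}$ is a right inverse of $K_+$ with $\|R_+D_+\|\le9Q$.

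*Step 6: the errors do not accumulate.* From $R_+=\tilde R-R_+\mathcal J$ and (20),

$$R_+\Pi=(\Psi R\Pi+X_2)\Sigma^{-1},\qquad\Psi=I+\Upsilon_1-R_+G',\qquad X_2=X_1-R_+Y_2,$$

with $\|\Psi\|\le1+Q^{-2}$ and $\|X_2\|\le C\sqrt\theta\,Qhw/\tau$. The same recursion holds at all earlier times for the columns in $\Pi$. The factors $\Sigma^{-1}$ from times $u,\dots,t$ multiply to $\mathrm{diag}(\gamma_j(u)/\gamma_j(t+1))$.

For every $y>0$ and $i\ge1$,

$$g(q^iy)\min\{1,\tau/g(y)\}\le g(q^iw),$$

because $g$ is increasing and $g(q^iy)/g(y)$ is decreasing in $y$. Unrolling the recursion and using (9), we obtain

$$\|R_+D_+\Pi\|\le(1+Q^{-2})^T\Big(eQ+\frac{C\sqrt\theta\,Qhw}{\tau}\sum_{i=1}^Tg(q^iw)\Big)\le1.1\,(e+C\sqrt\theta)\,Q .$$

This is at most $4Q$ when $\theta$ is small enough. ∎

#### A.2.7 Proof of Lemma 7

Put $E=VV^\top-M_t$ and $\hat\Delta=\Delta/\sqrt{s_t}=(I-\frac12P)(W-E)VB$. By (2),

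$$qE_{t+1}=(1-\eta)E_t+\eta(W-\Phi)+\eta^2\hat\Delta\hat\Delta^\top .\tag{21}$$

*A lower bound on $E$.* We first show that $h\sum_{u<T}\Phi_u\preceq CwI$. Fix a unit vector $v$. At time $u$, split it as $v^1+v^2+v^3$, supported respectively on the non-hidden indices $j\le r$, the hidden indices, and the indices above $r$. We bound $h\sum_u\|M_u^{1/2}P^\perp v^i\|^2$ for each part.

- For $v^1$, the summand is at most $4w^2\sum_{y_j\ge w}v_j^2/y_j$, because $\|M_u^{1/2}P^\perp M_u^{1/2}\|\le2w$. Summing the geometric series in $u$ gives $Cw$.
- For $v^2$, the summand is at most $2\sum_{y_j<w}y_jv_j^2+2\|\Theta\|\|K_{\rm hid}\|^2$. Another geometric series and (11) give $Cw$.
- The vector $v^3$ does not depend on $u$. Regard it as an element of $\mathbb R^{n-r}$ and put $a_u=N_u^\top v^3$. The summand equals $a_u^\top\Theta_ua_u$. Since $\|a_{u+1}\|^2\le\|a_u\|^2-\frac h2a_u^\top\Theta_ua_u+C\delta Q$, the sum telescopes to at most $C$.

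Because $1-\eta\le q$, (21) now gives $E_t\succeq-\lambda I$ for all $t\le T$, with $\lambda=Cw$.

*The trace.* The matrix $Y=E+\lambda I$ is positive semi-definite, and $BV^\top YVB\preceq I+\lambda B\preceq3\lambda I$. As $Y^{1/2}VB$ has rank at most $d$,

$$\|YVB\|_F^2\le3\lambda\sum_{i\le d}\lambda_i(Y)\le3\lambda(\|E\|_*+d\lambda).$$

Thus $\|\hat\Delta\|_F^2\le Cw(\|E\|_*+dw)$. The matrix $E$ has at most $r$ negative eigenvalues, so $\psi_t:=\mathrm{tr}\,E_t+2d\lambda\ge\|E_t\|_*$. Take traces in (21), and use $\mathrm{tr}\,W\le1$ and $\eta w\le c$. This gives

$$\psi_{t+1}\le(1+\eta/4)\psi_t+C\eta dw .$$

Since $\psi_0\le Cdw$, the lemma follows. ∎

### A.3 Proofs of the theorems

#### A.3.1 Proof of Theorem 1

By (6), $B\preceq I$ at all times. Also $\eta\le\frac18$ and $hw_0\le0.27$. We prove $\|\Phi_t\|\le w_0$ by induction, assuming it at all earlier times.

For $1\le u<t$, (5) gives $V_uV_u^\top\succeq h(qM_u-w_0I)$. Hence $h\Theta_u\preceq q^{-1}(1+hw_0)I\prec2I$. At $u=0$ the bound $h\Theta_0\prec2I$ is immediate.

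We may assume $\sigma_1>w_0s_t$, so that $q^t<1/w_0$. Take $z$ slightly larger than $w_0s_t$ and not an eigenvalue. Use the coordinates of Section 5.2. For $v$ supported on the first $k$ coordinates and $\xi=K_0^\dagger v$,

$$\xi^\top(H_0+I)\xi=\sum_{j\le k}\frac{\sigma_j}{\sigma_j-z}v_j^2\ge\|v\|^2\ge\mu_0\|\xi\|^2 .$$

The numbers $x_u=hz/s_u$, for $u<t$, are at most $\frac12$ and sum to at least $0.9(w_0-1)$. Hence $\prod_{u<t}(1+x_u)\ge e^{0.72(w_0-1)}\ge1/\mu_0$. Lemma 2(ii) and (iii) give $\|P_t^\perp MP_t^\perp\|\le z$. Now let $z$ decrease to $w_0s_t$. ∎

#### A.3.2 Proof of Theorem 2

On the event of Appendix A.1, the base case and Lemmas 3–6 give (I1)–(I5) for all $t\le T$. Statement (I1) bounds $\sigma_{\min}(U_t)$. For the error, multiply the bound of Lemma 7 by $s_t\le3\|M\|_Fe^{-\eta t}$ and use $w\le\log n$. ∎

#### A.3.3 Proof of Theorem 3

Scale so that $\sigma_r=1$, and write $M=FF^\top$ with $F\in\mathbb R^{n\times r}$. In this proof nothing is divided by $s_t$. We put $X=UU^\top$, $E=X-M$ and $W=Z-\mathcal P_{\mathcal T}M$, and define

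$$\epsilon=\|E\|_F,\qquad\pi=\|EU^{\dagger\top}\|_F,\qquad f=\|P^\perp F\|_F,\qquad\rho=\sigma_{\min}(U).$$

Lemma 1 with $\eta=1$ gives $\|W\|_F\le f^2/2$, $\|Z-M\|_F\le2f^2$ and $\rho_+^2\ge(\rho^2-f^2)/4$. With $\chi=10^{-2}$ and $a=3^{-i}$, we claim that at time $t_0+i$,

$$\epsilon\le\chi^2a,\qquad\pi\le\chi\sqrt a,\qquad f\le\chi^2a,\qquad f\le\chi a\rho .\tag{22}$$

For $i=0$ this follows from (8), because $P^\perp F=-P^\perp EF^{\dagger\top}$ gives $f\le\epsilon$. Assume (22). Then $\rho_+\ge0.49\rho$.

Put $L=U^\dagger F$ and $S=L^\top L=F^\dagger MX^\dagger MF^{\dagger\top}$. Since $MX^\dagger M=M+E-EP-PE+EX^\dagger E$, we have $\|S-I\|\le3\epsilon+\pi^2\le4\chi^2a$. The unit step is

$$U_+=\tfrac12U(I+LL^\top)+P^\perp FL^\top+G,\qquad G=(I-\tfrac12P)WU^{\dagger\top}.$$

The matrix $Y=2L(I+S)^{-1}$ has norm at most $1$, and

$$F-U_+Y=P^\perp F(I-S)(I+S)^{-1}-GY .$$

Therefore

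$$f_+\le4\chi^2af+f^2/(2\rho)\le\chi af .\tag{23}$$

Next, $\Delta=(I-\frac12P)(W-E)U^{\dagger\top}$ and $P^\perp EU^{\dagger\top}=-P^\perp FL^\top$. So $\|\Delta\|_F\le\pi/2+f\le0.51\chi\sqrt a$. We also have $E_+=Z-M+\Delta\Delta^\top$. This gives $\Delta\Delta^\top\preceq X_++2f^2I$, and hence $\|U_+^\dagger\Delta\|\le1.01$. It follows that

$$\epsilon_+\le2f^2+\|\Delta\|_F^2\le0.27\chi^2a,\qquad\pi_+\le2f^2/\rho_++1.01\|\Delta\|_F\le0.52\chi\sqrt a .$$

Together with (23), this proves (22) for $i+1$. Iterating (23) gives $f\le\chi^23^{-i(i-1)/2}$, which bounds $\|Z-M\|_F$ as claimed.

Finally, on the event of Theorem 2 we have $\sigma_{\min}(U_t)^2\ge\frac12\sigma_1e^{-1.1\eta t}$, and (3) holds. Comparing with the error bound of Theorem 2, and using $\|M\|_F\le\sqrt r\,\sigma_1$, we see that (8) holds once $\eta t\ge C\log(\kappa d\log n)$. ∎
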